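# Shortest Paths and Nearest Policies in the Value Function Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The values of the stationary policies of a finite discounted Markov decision process (MDP) fill a polytope that need not be convex. We ask how much convexity survives when distances are measured in the sup norm. We show that the polytope is *hyperconvex*, and that any two of its points are joined inside it by at most $|\mathcal S|$ line segments whose total length equals their distance. We then give a polynomial-time algorithm, *value retraction*, that turns an arbitrary target vector into the exact value of a policy. It never increases the distance to any value function, and it misses the target by at most $1+\gamma$ times the smallest possible error. The factor $1+\gamma$ is optimal in two senses: no continuous rule does better, and doing better is NP-hard. Finally, an exactly nearest policy can be found in $2^{O(|\mathcal S|)}$ times polynomial time, however many actions there are.

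## 1 Introduction

Dynamic programming for Markov decision processes (MDPs) is analyzed in the sup norm. The Bellman operators contract in this norm, and the usual error bounds are stated in it. In this paper we study the set of all value functions of an MDP as a metric space under the same norm. Throughout, $n$ is the number of states and $\gamma$ is the discount factor.

Dadashi et al. [7] proved that this set is a possibly non-convex polytope, the **value function polytope** $\mathcal V$. Wu and De Loera [16] described its boundary by a hyperplane arrangement and designed geometric policy iteration, which travels along line segments inside $\mathcal V$. Their discussion recalls two facts. Any two points of $\mathcal V$ are connected by a polygonal path, and value iteration can leave $\mathcal V$, so that its iterates belong to no policy.

Both facts have a quantitative side. How long must a path between two value functions be? How well can a vector outside $\mathcal V$ be replaced by a policy? Together they form the question of this paper: *what does the non-convexity of $\mathcal V$ cost in the sup norm?*

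The standard constructions suggest a cost of about $1/(1-\gamma)$. Switching from one policy to another state by state can take a detour of this order, and so can averaging their action probabilities (Section 5). Matching a target vector by minimizing its Bellman residual guarantees only a factor $(1+\gamma)/(1-\gamma)$. We show that none of these horizon factors is necessary.

Our first result is that no detour is ever needed. Any two value functions are joined in $\mathcal V$ by a path of at most $n$ segments that is exactly as short as the straight line, and the bound $n$ is attained. The polytope also has the stronger property of **hyperconvexity**. For instance, if the values of any family of policies are pairwise within $2\varepsilon$, then a single policy is within $\varepsilon$ of all of them.

We next introduce **value retraction**, a monotone and nonexpansive map from $\mathbb R^n$ onto $\mathcal V$ that is computed by solving at most $2n$ MDPs. It approximates the nearest point of $\mathcal V$ within a factor $1+\gamma$. We prove that this is the exact threshold for continuous maps and, unless $\mathrm P=\mathrm{NP}$, for polynomial-time algorithms. We complete the picture with an exact algorithm that is exponential only in the number of states.

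### 1.1 Related Work

One line of work concerns the shape of $\mathcal V$. The path of Dadashi et al. [7] also has at most $n$ segments, but comes with no control of its length. Wang et al. [14] gave the inequality description that we use as Lemma 1. It writes $\mathcal V$ as a union of $|\mathcal A|^{2n}$ convex pieces. Bellemare et al. [5] showed that at most $2^n$ value functions are extreme, which concerns linear objectives rather than distances. Anderson and Montúfar [2] recently described the value set under partial observability. The classical bounds for turning a vector into a policy contain the factor $1/(1-\gamma)$ [11, 15]. Gerlach et al. [8] proved hardness results for equating reachability probabilities under deterministic stationary policies.

A second line concerns hyperconvex spaces, introduced by Aronszajn and Panitchpakdi [3]. Fixed-point sets of nonexpansive self-maps of bounded hyperconvex spaces are hyperconvex [4], and those of monotone self-maps of complete lattices are lattices [12]. Akian, Gaubert and Vannucci [1] developed both properties for fixed-point sets of Shapley operators. The idea of composing a lower and an upper projection, which we use in Section 4, appears in their work.

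Our starting observation is that $\mathcal V$ is itself the fixed-point set of a monotone nonexpansive map. Once this is seen, hyperconvexity and the lattice property also follow from those general theorems. To our knowledge the observation is new, as are the $n$-segment shortest paths, the threshold $1+\gamma$, and the exact algorithm. Borrowed techniques are credited where they are used.

## 2 Preliminaries

An MDP consists of a state set $\mathcal S$ with $|\mathcal S|=n$, a finite action set $\mathcal A$, rewards, transition probabilities, and a discount factor $\gamma\in(0,1)$. In examples, a state with fewer than $|\mathcal A|$ actions is padded by repeating one. Statements about polynomial time assume rational input.

A policy $\pi$ assigns to each state a distribution over actions. It induces a reward vector $r^\pi$ and a stochastic matrix $P^\pi$. Its value $V^\pi$ is the fixed point of the **Bellman operator** $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$. We also use
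$$\mathcal T^+V=\max_\pi \mathcal T^\pi V,\qquad \mathcal T^-V=\min_\pi \mathcal T^\pi V .$$
Maxima, minima and inequalities between vectors are taken state by state. We write $\|\cdot\|$ for the sup norm and $\mathbf 1$ for the all-ones vector.

These operators are monotone $\gamma$-contractions. If $F$ is any monotone contraction with fixed point $y$, then iterating $F$ shows that
$$F(V)\le V\ \Rightarrow\ y\le V,\qquad\qquad F(V)\ge V\ \Rightarrow\ y\ge V. \tag{1}$$

### 2.1 Geometry of the Value Function

Let $\mathcal V=\{V^\pi:\pi\text{ a policy}\}$. This set is compact, and we put $\operatorname{dist}(x)=\min_{V\in\mathcal V}\|x-V\|$. A **mixture** of two policies $\pi$ and $\delta$ is a policy that, at each state $s$, follows $\delta$ with some probability $\theta_s$ and follows $\pi$ otherwise.

**Lemma 1** ([14]). *If $V(s)$ lies between $\mathcal T^\pi V(s)$ and $\mathcal T^\delta V(s)$ for every $s$, then $V$ is the value of a mixture of $\pi$ and $\delta$. Consequently,*
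$$\mathcal V=\{V\in\mathbb R^n:\ \mathcal T^-V\le V\le \mathcal T^+V\}.$$

*Proof.* Choose $\theta_s\in[0,1]$ with $V(s)=(1-\theta_s)\mathcal T^\pi V(s)+\theta_s\mathcal T^\delta V(s)$. Then $V$ solves the Bellman equation of the mixture. Applying this to policies that attain $\mathcal T^-V$ and $\mathcal T^+V$ gives one inclusion. The other follows from $V^\pi=\mathcal T^\pi V^\pi$. ∎

Thus $\mathcal V$ is the fixed-point set of the monotone nonexpansive map $V\mapsto\max(\mathcal T^-V,\min(V,\mathcal T^+V))$.

**Definition 2.1** (Hyperconvexity). A set $X\subseteq\mathbb R^n$ is *hyperconvex* if the following holds. For any points $x_i\in X$ and radii $\varepsilon_i\ge0$ with $\|x_i-x_j\|\le\varepsilon_i+\varepsilon_j$ for all $i,j$, some $x\in X$ satisfies $\|x-x_i\|\le\varepsilon_i$ for all $i$.

## 3 The Metric Structure of the Value Function Polytope

To travel from $V^\pi$ to $V^\delta$, we shrink a sup-norm ball centered at $V^\delta$. Each state follows $\pi$ until the wall of the ball reaches its value. From then on, its value moves with the wall. The order of events resembles the largest-index-first computation of Gittins indices [13].

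**Theorem 1.** *For any policies $\pi$ and $\delta$, there is a polygonal path in $\mathcal V$ from $V^\pi$ to $V^\delta$ with at most $n$ segments and length exactly $\|V^\pi-V^\delta\|$. It consists of values of mixtures of $\pi$ and $\delta$ whose weights $\theta_s$ never decrease along the path. Given $P^\pi,r^\pi,P^\delta,r^\delta$, its breakpoints can be computed in $O(n^3)$ arithmetic operations.*

*Proof.* We maintain a point $V$, a radius $t$, a set $B\subseteq\mathcal S$, and signs $\sigma_s\in\{-1,1\}$ for $s\in B$. They satisfy three invariants:

1. $\|V-V^\delta\|\le t$, and $V(s)-V^\delta(s)=\sigma_st$ for $s\in B$;
2. $V(s)=\mathcal T^\pi V(s)$ for $s\notin B$;
3. $a_s:=\sigma_s(\mathcal T^\pi V-V)(s)\ge0$ for $s\in B$.

Initially $V=V^\pi$, $t=\|V^\pi-V^\delta\|$ and $B=\emptyset$. While $t>0$, we perform the following round.

First, add to $B$ every state $s\notin B$ with $|V(s)-V^\delta(s)|=t$, and let $\sigma_s$ be the sign of this difference. The new states have $a_s=0$, so the invariants persist. In the first round at least one state is added.

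Next, let $d$ solve
$$d(s)=\sigma_s\quad(s\in B),\qquad d(s)=\gamma (P^\pi d)(s)\quad(s\notin B). \tag{2}$$
The solution is unique by contraction. Outside $B$ we have $|d(s)|\le\gamma\|d\|$, so $\|d\|=1$.

Now move to $(V-\lambda d,\ t-\lambda)$, increasing $\lambda$ from zero as far as the inequality in invariant 1 allows. The step is positive, because the states outside $B$ satisfy that inequality strictly. By (2), the equalities in invariants 1 and 2 are preserved. For $s\in B$,
$$\frac{da_s}{d\lambda}=1-\gamma\sigma_s(P^\pi d)(s)\ge1-\gamma,$$
so invariant 3 is preserved too.

The round ends either with $t=0$, so that $V=V^\delta$, or with a new state ready to enter $B$. Hence there are at most $n$ rounds. Each contributes a segment whose length is the decrease in $t$, so the total length is $\|V^\pi-V^\delta\|$.

It remains to realize the points of the path by policies. For $s\in B$, let
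$$b_s:=\sigma_s(V-\mathcal T^\delta V)(s)=t-\gamma\sigma_s\big(P^\delta(V-V^\delta)\big)(s)\ \ge\ (1-\gamma)t .$$
Here we used $V^\delta=\mathcal T^\delta V^\delta$ and invariant 1. We have $b_s>0$ while $t>0$, and $a_s>0$ when $t=0$. Put $\theta_s=a_s/(a_s+b_s)$ on $B$ and $\theta_s=0$ elsewhere. For $s\in B$,
$$(1-\theta_s)\mathcal T^\pi V(s)+\theta_s\mathcal T^\delta V(s)-V(s)=\sigma_s\big((1-\theta_s)a_s-\theta_sb_s\big)=0 .$$
Together with invariant 2, this shows that $V$ is the value of the mixture with weights $\theta$. Moreover, $db_s/d\lambda=-1+\gamma\sigma_s(P^\delta d)(s)<0$. Since $a_s$ increases and $b_s$ decreases, $\theta_s$ never decreases.

Adding a state to $B$ changes one row of the matrix of (2). As in [16], the Sherman–Morrison formula updates its inverse in $O(n^2)$ operations, for a total of $O(n^3)$. ∎

Theorem 1 describes a gradual replacement of one policy by another. No state reverses its progress, and the largest rate of change of any state value is as small as it could possibly be. The next theorem passes from two policies to arbitrarily many.

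**Theorem 2.** *The polytope $\mathcal V$ is hyperconvex. If policies $\pi_i$ and radii $\varepsilon_i\ge0$ satisfy $\|V^{\pi_i}-V^{\pi_j}\|\le\varepsilon_i+\varepsilon_j$ for all $i,j$, then some policy $\mu$ satisfies $\|V^\mu-V^{\pi_i}\|\le\varepsilon_i$ for all $i$. For a finite family, $\mu$ can be chosen to mix at most two of the $\pi_i$ at each state.*

*Proof.* By compactness of $\mathcal V$, it suffices to treat finite families. Let
$$\ell=\max_i\,(V^{\pi_i}-\varepsilon_i\mathbf 1),\qquad u=\min_i\,(V^{\pi_i}+\varepsilon_i\mathbf 1).$$
The hypothesis gives $\ell\le u$, and we need a value function between $\ell$ and $u$.

At each state $s$, let $\pi$ copy a policy $\pi_i$ that attains the maximum defining $\ell(s)$. By monotonicity,
$$\mathcal T^\pi\ell(s)\ge\mathcal T^{\pi_i}(V^{\pi_i}-\varepsilon_i\mathbf 1)(s)=V^{\pi_i}(s)-\gamma\varepsilon_i\ge\ell(s).$$
In the same way, the policy $\delta$ that copies a minimizer for $u(s)$ satisfies $\mathcal T^\delta u\le u$.

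Let $V$ be the fixed point of the monotone contraction $V\mapsto\min(u,\mathcal T^\pi V)$. Then $V\le u$, and $V\ge\ell$ by (1). At each state, either $V(s)=\mathcal T^\pi V(s)$, or $V(s)=u(s)$ and
$$\mathcal T^\delta V(s)\le\mathcal T^\delta u(s)\le V(s)\le\mathcal T^\pi V(s).$$
By Lemma 1, $V$ is the value of a mixture of $\pi$ and $\delta$. ∎

## 4 The Method of Value Retraction

We now start from an arbitrary target $x\in\mathbb R^n$. By Lemma 1, it can fail to be a value function in two ways: some coordinates are too high, and some are too low. We repair the two failures one after the other.

Let $x^\downarrow$ and $x^\uparrow$ be the solutions of
$$x^\downarrow=\min(x,\mathcal T^+x^\downarrow),\qquad x^\uparrow=\max(x,\mathcal T^-x^\uparrow). \tag{3}$$
Both are fixed points of monotone $\gamma$-contractions, so they exist and are unique. The **value retraction** of $x$ is
$$\rho(x)=(x^\downarrow)^\uparrow .$$

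Algorithm 1 computes $\rho(x)$ by releasing states from their targets, in the manner of Chandrasekaran's method for complementarity problems [6].

> **Algorithm 1: Value Retraction**
>
> **Input:** an MDP and a target $x$.
>
> 1. Set $B=\mathcal S$ and $y=x$.
> 2. While some $s\in B$ has $\mathcal T^+y(s)<x(s)$: remove all such states from $B$, and solve $y=x$ on $B$, $y=\mathcal T^+y$ outside $B$.
> 3. Set $B=\mathcal S$ and $z=y$.
> 4. While some $s\in B$ has $\mathcal T^-z(s)>y(s)$: remove all such states from $B$, and solve $z=y$ on $B$, $z=\mathcal T^-z$ outside $B$.
> 5. Return $z$ and the policy with value $z$ given by Lemma 1.

The system in step 2 is an ordinary MDP, obtained by replacing the actions at each $s\in B$ with one self-loop of reward $(1-\gamma)x(s)$. The system in step 4 is the analogous minimization MDP.

### 4.1 Theoretical Guarantees

**Theorem 3.** *Value retraction has the following properties.*

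1. *$\rho(x)\in\mathcal V$ for all $x$, and $\rho(V)=V$ for all $V\in\mathcal V$.*
2. *$\rho$ is monotone, and $\|\rho(x)-\rho(x')\|\le\|x-x'\|$. In particular, $\|\rho(x)-V^\pi\|\le\|x-V^\pi\|$ for every policy $\pi$.*
3. *$\|\rho(x)-x\|\le(1+\gamma)\operatorname{dist}(x)$.*
4. *Algorithm 1 computes $\rho(x)$ by solving at most $2n$ MDPs with $n$ states, and runs in polynomial time.*

*Proof.* Write $y=x^\downarrow$ and $z=y^\uparrow=\rho(x)$.

*Part 1.* By (3), $z\ge\mathcal T^-z$ and $z\ge y$. At each state, either $z(s)=\mathcal T^-z(s)\le\mathcal T^+z(s)$, or
$$z(s)=y(s)\le\mathcal T^+y(s)\le\mathcal T^+z(s).$$
So $z\in\mathcal V$ by Lemma 1. If $x\in\mathcal V$, then $x$ itself solves both equations in (3).

*Part 2.* Let $y'=(x')^\downarrow$. If $x\le x'$, then $\min(x,\mathcal T^+y')\le y'$, so $y\le y'$ by (1). For arbitrary $x$ and $x'$, Eq. (3) gives
$$\|y-y'\|\le\max\big(\|x-x'\|,\ \gamma\|y-y'\|\big),$$
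and hence $\|y-y'\|\le\|x-x'\|$. The same arguments apply to $x\mapsto x^\uparrow$, and both properties pass to the composition.

*Part 3.* Let $W\in\mathcal V$ be nearest to $x$, and put $\Delta=\|x-W\|$. Both stages fix $W$ and are nonexpansive, so $\|y-W\|\le\Delta$ and $\|z-W\|\le\Delta$. Therefore
$$\mathcal T^+y\ \ge\ \mathcal T^+W-\gamma\Delta\mathbf 1\ \ge\ W-\gamma\Delta\mathbf 1\ \ge\ x-(1+\gamma)\Delta\mathbf 1,$$
$$\mathcal T^-z\ \le\ \mathcal T^-W+\gamma\Delta\mathbf 1\ \le\ W+\gamma\Delta\mathbf 1\ \le\ x+(1+\gamma)\Delta\mathbf 1 .$$
The claim follows from $\min(x,\mathcal T^+y)=y\le z\le\max(x,\mathcal T^-z)$.

*Part 4.* Let $y_0=x,y_1,\dots$ be the vectors computed in step 2. The vector $y_{k+1}$ is the fixed point of the monotone contraction $F$ that equals $x$ on the new set $B$ and $\mathcal T^+$ outside it. We have $F(y_k)(s)<y_k(s)$ at the states just removed, and equality at all other states. By (1), $y_{k+1}\le y_k$, so every $y_k$ is at most $x$.

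At termination we thus have $y_k=x\le\mathcal T^+y_k$ on $B$, and $y_k=\mathcal T^+y_k\le x$ outside $B$. This says that $y_k=x^\downarrow$. Each pass shrinks $B$, so there are at most $n$ passes. Step 4 is symmetric.

Each auxiliary MDP can be solved by linear programming. The vector passed from step 2 to step 4 solves one linear system built from the input data, so it has polynomial bit length. ∎

For fixed $\gamma$, the algorithm is strongly polynomial when the auxiliary MDPs are solved by policy iteration [17]. It is not a shortcut for planning, since $\rho(x)$ is the optimal value $V^*$ whenever $x\ge V^*$. Its purpose is to realize a prescribed vector. For example, it replaces every iterate of value iteration by a nearby policy whose error is no larger.

**Corollary 1.** *Under the statewise order, $\mathcal V$ is a lattice. The least upper bound of $V,W\in\mathcal V$ is $\rho(\max(V,W))$, and their greatest lower bound is $\rho(\min(V,W))$.*

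*Proof.* By monotonicity, $\rho(\max(V,W))$ dominates $\rho(V)=V$ and $\rho(W)=W$. If $Z\in\mathcal V$ dominates both, then $Z=\rho(Z)\ge\rho(\max(V,W))$. The other case is symmetric. ∎

Parts 1–3 of Theorem 3 do not use linearity. Suppose each state has a compact connected set of decisions, and its Bellman update is continuous in the decision, monotone in $V$, and $\gamma$-Lipschitz in $V$. The description of $\mathcal V$ in Lemma 1 then follows from the intermediate value theorem, and the proofs of parts 1–3 are unchanged. Hyperconvexity follows too: pairwise intersecting sup-norm balls share a point $x\in\mathbb R^n$, and $\rho(x)$ stays in every such ball centered in $\mathcal V$. This covers the $s$-rectangular robust value spaces of [14].

### 4.2 Optimality of the Factor $1+\gamma$

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $1\le c<1+\gamma$.*

1. *If $\gamma$ is rational, it is NP-hard to distinguish $\operatorname{dist}(0)=1$ from $\operatorname{dist}(0)\ge1+\gamma$, even with three actions and deterministic transitions. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a policy $\pi$ with $\|V^\pi-x\|\le c\operatorname{dist}(x)$.*
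2. *There is a four-state MDP for which no continuous map $\phi:\mathbb R^4\to\mathcal V$ satisfies $\|\phi(x)-x\|\le c\operatorname{dist}(x)$ for all $x$.*

*Proof.* Given a CNF formula with at most three literals per clause, build an MDP with three kinds of states.

- Each *literal* has two self-loops, with rewards $1-\gamma$ and $-(1-\gamma)$. Its value can be any number in $[-1,1]$.
- Each *clause* has one action for each of its literals. The action moves to that literal with reward $-(1+\gamma)$.
- Each *variable* has one action for each of its two literals. The action moves to that literal with reward $1+\gamma$.

*Part 1.* Every clause has value at most $-1$, so $\operatorname{dist}(0)\ge1$.

Suppose the formula has a satisfying assignment. Give true literals value $1$ and false literals value $-1$. Send each clause to a true literal and each variable to its false literal. All values are then $\pm1$, so $\operatorname{dist}(0)=1$.

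Conversely, suppose some policy has $\|V^\pi\|<1+\gamma$. The value of a clause is $-(1+\gamma)$ plus $\gamma$ times an average of the values of its literals. So every clause contains a literal of positive value. Similarly, every variable has a literal of negative value. The literals of positive value are therefore consistent, and making them true satisfies the formula.

*Part 2.* Use the formula with the single clause $v\vee\neg v$. Order the states as the two literals, the clause, and the variable. The two assignments give the points
$$W=(1,-1,-1,1),\qquad W'=(-1,1,-1,1)$$
of $\mathcal V$. A map $\phi$ as in the statement must fix both.

Move $x$ along the segments from $W$ to $0$ and from $0$ to $W'$. By continuity, at some point $x=tW$ or $x=tW'$, with $t\in[0,1]$, the first two coordinates of $\phi(x)$ are equal. The fourth coordinate of $\phi(x)$ then exceeds the third by exactly $2(1+\gamma)$, whatever policy realizes it. For $x$ itself this difference is $2t$. Since $\operatorname{dist}(x)\le1-t$, we obtain
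$$\|\phi(x)-x\|\ \ge\ 1+\gamma-t\ >\ c(1-t)\ \ge\ c\operatorname{dist}(x),$$
a contradiction. ∎

The number of states in the reduction is linear in the number of variables and clauses. The exponential time hypothesis (ETH) rules out algorithms for 3-SAT that are subexponential in this number [10]. Under ETH, therefore, no algorithm achieves a factor $c<1+\gamma$ in $2^{o(n)}$ times polynomial time.

### 4.3 Exactly Nearest Policies

We now match this bound up to the constant in the exponent. Searching all $|\mathcal A|^{2n}$ convex pieces from [14] would be too slow. Instead, we optimize over convex polyhedra that approach $\mathcal V$ from outside, as the polytope of the classical linear program does in [16]. The argument adapts the basic solutions of reverse convex programming [9].

**Theorem 5.** *A policy minimizing $\|V^\pi-x\|$ can be computed in $16^n$ times polynomial time.*

*Proof.* We work with points $z=(t,V)\in\mathbb R^{n+1}$, ordered lexicographically. Let $g_1,\dots,g_{4n}$ be the functions
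$$V(s)-\mathcal T^+V(s),\qquad \mathcal T^-V(s)-V(s),\qquad V(s)-x(s)-t,\qquad x(s)-V(s)-t$$
for $s\in\mathcal S$. Each $g_i$ is the minimum of at most $|\mathcal A|$ affine functions. By Lemma 1,
$$\Phi:=\{z: g_i(z)\le0\text{ for all }i\}=\{(t,V):V\in\mathcal V,\ \|V-x\|\le t\}.$$
Let $p$ be the lexicographic minimum of $\Phi$. It exists by compactness of $\mathcal V$, and its first coordinate is $\operatorname{dist}(x)$.

For an index set $I$, the reversed inequalities define a *convex* polyhedron
$$K_I=\{z:g_i(z)\ge0\text{ for all }i\in I\}.$$
We claim that $p$ is the lexicographic *maximum* of $K_I$ for some $I$ with $|I|=n+1$.

For each $i$, choose an affine function $f_i\ge g_i$ with $f_i(p)=g_i(p)$. The polyhedron $Q=\{z:f_i(z)\le0\text{ for all }i\}$ contains $p$ and lies in $\Phi$. Hence $p$ is its lexicographic minimum and one of its vertices. On $Q$, the vector $V$ is bounded and $t\ge0$, so the only recession direction of $Q$ increases $t$. Comparing the finitely many vertices, we see that $p$ minimizes $c_\eta^\top z$ over $Q$ for all small $\eta>0$, where $c_\eta=(1,\eta,\dots,\eta^n)$.

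By linear programming duality and Carathéodory's theorem, there is a set $I$ of $n+1$ constraints, all tight at $p$, such that
$$-c_\eta=\sum_{i\in I}\lambda_i\nabla f_i\qquad\text{with all }\lambda_i\ge0 .$$
There are finitely many sets $I$, so one of them works along a sequence $\eta\to0$. Fix this set.

We have $p\in K_I$, because $g_i(p)=f_i(p)=0$ for $i\in I$. Every $z\in K_I$ satisfies $f_i(z)\ge g_i(z)\ge0$ for $i\in I$, and so
$$c_\eta^\top(z-p)=-\sum_{i\in I}\lambda_if_i(z)\le0$$
along the sequence. Thus $z$ is lexicographically at most $p$, which proves the claim.

The algorithm goes through the $\binom{4n}{n+1}\le16^n$ sets $I$. For each, it finds the lexicographic maximum of $K_I$, if there is one, by solving $n+1$ linear programs of polynomial size. Among the resulting points that lie in $\Phi$, it selects one with the smallest $t$. Since $p$ is among them, this $t$ equals $\operatorname{dist}(x)$. Lemma 1 supplies the policy. ∎

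## 5 Examples

We compare Theorem 1 with the standard ways of moving between policies. We then show that its number of segments cannot be reduced and that its choice of norm matters.

**Switching state by state.** Take two states. Each has two actions, with rewards $1$ and $-1$, and every action leads to a uniformly random state. The policies with reward vectors $(1,-1)$ and $(-1,1)$ have these same vectors as values, at distance $2$. Switching either state first passes through one of the points $\pm\mathbf 1/(1-\gamma)$. The resulting path has length $2+2/(1-\gamma)$.

**Averaging action probabilities.** Take two states. Each can stay with reward $-(1-\gamma)$ or cross to the other with reward $1+\gamma$. The two policies that cross at exactly one state have values $(1,-1)$ and $(-1,1)$. Their average has value $\frac{\gamma}{1-\gamma}\mathbf 1$. The midpoint of the path in Theorem 1 is $0$, and its policy crosses with probability $(1-\gamma)/2$ at both states.

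**A shortest path can need $n$ segments.** Let $D=8^n$ and $\gamma\ge1-1/D$, and number the states $0,\dots,n-1$. State $0$ has two self-loops, with rewards $0$ and $(1-\gamma)D$. State $j\ge1$ has a self-loop with reward $0$ and a move to state $0$ with reward $-\gamma t_j$, where $t_j=8^j$. By Lemma 1, every $V\in\mathcal V$ has $V(j)$ between $0$ and $\gamma(V(0)-t_j)$.

Taking the first action everywhere gives the value $0$. Taking the second gives $V(0)=D$ and $V(j)=\gamma(D-t_j)$. Let $V_t$, for $t\in[0,D]$, be a shortest polygonal path between these points, parametrized by length. Every coordinate is $1$-Lipschitz in $t$. This forces $V_t(0)=t$, and hence $V_{t_j}(j)=0$. Comparing with the final point gives
$$V_{2t_j}(j)\ \ge\ \gamma(D-t_j)-(D-2t_j)\ \ge\ t_j-1\ >\ t_j/2 .$$
If the path were straight on $[t_j/4,\,2t_j]$, then $V_{t_j/4}(j)<-3t_j/8$. That is impossible for a $1$-Lipschitz coordinate starting at $0$. So each of the $n-1$ disjoint intervals $(t_j/4,\,2t_j)$ contains a breakpoint.

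**Other norms force detours.** Let $n=2k+2$. Two base states have self-loops with rewards $\pm(1-\gamma)$. Each of the other $2k$ states can move to either base state with reward $0$. Consider the two value functions whose base values are $(1,-1)$ and $(-1,1)$, and in both of which the same $k$ other states have value $\gamma$ and the remaining $k$ have value $-\gamma$. Their $\ell_p$ distance is $2\cdot2^{1/p}$.

Any path between them contains a point where the base values agree. There all $2k$ other values agree as well, so at least $k$ of them have moved by at least $\gamma$. The path therefore has $\ell_p$ length at least $2\gamma k^{1/p}$. In the other direction, Theorem 1 bounds the ratio of shortest path length to distance by $n^{1/p}$ in every MDP. For fixed $\gamma$ and $1\le p<\infty$, the worst ratio is thus $\Theta(n^{1/p})$.

## 6 Conclusions and Future Work

We determined what the non-convexity of the value function polytope costs in the sup norm. Between policies it costs nothing: shortest paths are as short as straight lines, and pairwise compatible accuracy requirements can be met by one policy. For targets outside the polytope it costs exactly a factor $1+\gamma$, whether one asks for continuity or, assuming $\mathrm P\ne\mathrm{NP}$, for polynomial time. Removing that factor takes time exponential in the number of states under ETH, and such time suffices.

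Our constructions rely on randomized policies. If both the output and the benchmark must be deterministic, the reduction in Theorem 4 still rules out factors below $1+\gamma$, while choosing the action with the smallest absolute Bellman residual at each state achieves $(1+\gamma)/(1-\gamma)$. We do not know the threshold in that setting. It would also be interesting to know whether $n$ segments are still necessary for shortest paths when the discount factor is fixed.
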